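\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,url}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\0}{\mathbf 0}
\newcommand{\1}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\vv}{\mathbf v}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\cut}{cut}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Exact computation of the Collatz-Wielandt quotient in strongly polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

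\begin{abstract}
The Collatz-Wielandt quotient of two nonnegative $m\times n$ matrices extends the Perron root to rectangular pairs. The reciprocal of its weak version is the growth rate of von Neumann's expanding economy. We show that both quotients can be computed exactly, as algebraic numbers, by a number of arithmetic operations that is polynomial in $m$ and $n$ alone. The entries may be arbitrary real numbers, and for rational entries all intermediate numbers have polynomial length. The same holds for minimal optimal vectors and for all the equilibrium rates of the von Neumann model. These results follow from a general theorem: if the coefficients of a linear program are polynomials in one parameter, and the program is feasible at exactly one end of an interval, then a value at which feasibility changes can be found in strongly polynomial time. In particular, generalized linear-fractional programming is strongly polynomial.
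\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Perron-Frobenius theory, Collatz-Wielandt quotient, von Neumann growth model, strongly polynomial algorithms, parametric search, fractional programming.

\noindent\textbf{2020 Mathematics Subject Classification.} 15A22, 15B48, 68Q25, 90C05, 90C32, 91B62.

\section{Introduction}\label{sec:intro}
Let $A$ be a square matrix with nonnegative entries. By the theorems of Perron and Frobenius, its spectral radius $\rho(A)$ is an eigenvalue with a nonnegative eigenvector. Collatz and Wielandt \cite{Col42,Wie50} showed that $\rho(A)$ is the infimum of the numbers $\lambda$ for which $A\x\le\lambda\x$ has a positive solution. Friedland \cite{Fri} studies the same infimum with the identity replaced by a second matrix. For $A,B\in\R_+^{m\times n}$ and $\x\in\R^n_+\setminus\{\0\}$ put $r(A,B,\x)=\inf\{\lambda\ge0:\ A\x\le\lambda B\x\}\in[0,\infty]$, and
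\[
\rho(A,B)=\inf_{\x>\0}r(A,B,\x),\qquad \hat\rho(A,B)=\min_{\x\gneq\0}r(A,B,\x).
\]
These are the \emph{Collatz-Wielandt quotient} and the \emph{weak Collatz-Wielandt quotient} of the pair. A vector $\x\gneq\0$ is \emph{weak optimal} if $r(A,B,\x)=\hat\rho(A,B)$. It is \emph{optimal} if $r(A,B,\x)=\rho(A,B)$ and $\x$ is the limit of a minimizing sequence of positive vectors. In either case $\x$ is \emph{minimal} if no vector of the same kind has a strictly smaller support.

The quotients describe commodity pricing \cite{Fri} and power control in wireless networks \cite{ABH}. The network application leads to \emph{WN-pairs}, in which $B$ has no zero row and exactly one positive entry in each column. The oldest application is the model of von Neumann \cite{vN}. There the columns of $A$ and $B$ list the inputs and outputs of $n$ processes, and $1/\hat\rho(A,B)$ is the largest rate of balanced growth. Following \cite{KMT}, an \emph{equilibrium} is a triple with $0<\lambda<\infty$ and
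\begin{equation}\label{equil}
\x\ge\0,\quad \y\ge\0,\quad A\x\le\lambda B\x,\quad \y\trans A\ge\lambda\y\trans B,\quad \y\trans B\x>0 .
\end{equation}

Friedland \cite[Theorem 4.2 and Proposition 4.3]{Fri} approximates the quotients in polynomial time by bisection, with linear programs solved at each step. Other methods include the iteration of Crouzeix, Ferland and Schaible \cite{CFS} and the interior point method of Nesterov and Nemirovskii \cite{NN}. The bounds on the number of steps of these methods depend on the accuracy or on the data. For rational data one can reach the exact value by bisecting down to a root separation bound, but this takes a number of steps that grows with the bit length of the entries. For real data there is no such separation bound.

The purpose of this paper is to remove the dependence on both the accuracy and the data. An algorithm is \emph{strongly polynomial} if it satisfies two conditions. First, on arbitrary real input the number of its arithmetic operations $+,-,\times,\div$, comparisons and bit operations is bounded by a polynomial in the dimensions. Second, on rational input every number that it forms has bit length polynomial in the length of the input. Since $\rho(A,B)$ is in general not a rational function of the entries, an exact answer is a polynomial together with a label for one of its real roots. The coordinates of a vector are given as rational functions of that root. Our main result is as follows.

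\begin{theorem}\label{mainCW}
For $A,B\in\R_+^{m\times n}$ the following can be computed exactly by a deterministic strongly polynomial algorithm.
\begin{enumerate}
\item The quotients $\rho(A,B)$ and $\hat\rho(A,B)$.
\item A minimal weak optimal vector if $\hat\rho(A,B)<\infty$, and a minimal optimal vector if $0<\rho(A,B)<\infty$.
\item All the numbers $\lambda$ that occur in an equilibrium \eqref{equil}, with a pair $\x,\y$ for each.
\item For a WN-pair, a set $\cK$ of $m$ columns such that the submatrix $B_\cK$ is monomial and $\rho(B_\cK^{-1}A_\cK)=\rho(A,B)$.
\end{enumerate}
\end{theorem}

We deduce this from a theorem that needs neither nonnegativity nor monotonicity. Let $G(t)$ be an $m\times n$ matrix and $\g(t)$ a vector, whose entries are real polynomials of degree at most $d$, where $m,n,d\ge1$. Consider the system
\[
\cS(t):\qquad G(t)\z\ge\g(t),\quad \z\ge\0,
\]
and let $\cF$ be the set of $t\in[0,1]$ for which it is feasible. Equations and free variables can be included in the usual way.

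\begin{theorem}\label{mainLP}
Suppose that exactly one of $0$ and $1$ lies in $\cF$. Then a boundary point of $\cF$ in $[0,1]$ can be computed exactly by a deterministic algorithm that is strongly polynomial in $m,n,d$.
\end{theorem}

The test $\hat\rho(A,B)\le1$ is already a general homogeneous system of linear inequalities, because every real matrix has the form $B-A$. Whether such systems can be solved in strongly polynomial time was Smale's ninth problem \cite{Sma}. It was recently answered affirmatively by OpenAI \cite{OAI}, and the bound was improved by Li, Tang and Fang \cite{LTF}. This makes each step of the bisection strongly polynomial, but does not bound the number of steps. The standard remedy is Megiddo's parametric search \cite{Meg}, which runs the decision algorithm at the unknown optimal parameter and finds the roots of each comparison as a function of $t$. It does not apply directly here. The new algorithms work with integer combinations of logarithms of minors, and the corresponding polynomials in $t$ can have exponentially large degree.

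We never solve these comparisons. We keep an interval whose ends differ in feasibility, and whenever the decision algorithm asks for a minor we shrink the interval until that minor is nearly constant on it. The decision algorithm cannot finish, since its verdict would hold at both ends. So the shrinking must run into a boundary point. The difficulty is to shrink in a number of steps independent of the data. We bisect on a logarithmic scale, and after each step we move the new end to a root of a minor. We then show that the logarithmic distances between such roots cannot halve more than polynomially many times. This is a multiplicative analog of a lemma of Goemans used in Radzik's analysis of fractional combinatorial optimization \cite{Rad}.

The only recent result that we use without proof is the price search of \cite{OAI}, in the formulation of Comin \cite{Com}. Our description of \cite{OAI} follows the accounts in \cite{Com,LTF}. The design of \S\ref{sec:minors} also comes from \cite{OAI}: logarithms of minors are replaced by short numbers, and the number of restarts is bounded by counting independent minors. The two polytopes used there are adapted from \cite{LTF}. We prove the theorem of \S\ref{sec:minors} in full because we need it for an algorithm that never sees the matrix itself. The exponents in our bounds are large and we do not estimate them. The second problem of \cite{Fri}, for pairs of completely positive operators, is not settled here.

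The paper is arranged as follows. Section \ref{sec:prelim} collects the algebraic tools. Section \ref{sec:minors} decides a system of linear inequalities from the approximate sizes of its minors. Section \ref{sec:fixed} treats one algebraic value of the parameter. Section \ref{sec:boundary}, which contains the main argument, proves Theorem \ref{mainLP}. Section \ref{sec:pairs} proves Theorem \ref{mainCW}, and Section \ref{sec:appl} gives further applications.

\section{Preliminary results}\label{sec:prelim}
Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$. Let $\F\subset\R$ be the field generated by the input. An \emph{algebraic number of degree at most $D$} is a real root of a nonzero polynomial in $\F[t]$ of degree at most $D$. It is given by that polynomial and the signs of its derivatives at the root. The following standard operations are strongly polynomial when the degrees are counted among the dimensions \cite[Chapters 8--12]{BPR}:
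\begin{itemize}
\item computing determinants of polynomial matrices, and resultants;
\item listing the real roots of a polynomial in order, and comparing two algebraic numbers;
\item computing the value and the sign of a polynomial at an algebraic number;
\item evaluating a fixed expression, built from field operations and square roots, in a fixed number of algebraic numbers.
\end{itemize}

The first lemma limits the number of independent magnitudes that polynomials can have at one point. A bound of this kind for minors is used in \cite{OAI}; see \cite[\S4.2]{LTF}.

\begin{lemma}\label{count}
Let $\Phi_l,\Psi_l\in\Z[X_1,\ldots,X_\nu]$, $l\in[k]$, have degree at most $\Delta$, and let the absolute values of the coefficients of each sum to at most $2^h$. Assume that none of them vanishes at $\xi\in\R^\nu$, and put $\theta_l=\log|\Phi_l(\xi)/\Psi_l(\xi)|$. If any two of the $2^k$ subset sums of $\theta_1,\ldots,\theta_k$ differ by at least $1$, then
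\[
2^k\le(k\Delta+1)^\nu(kh+k+2).
\]
In particular $k=O(\nu\log(2\nu\Delta)+\log(2h))$.
\end{lemma}
\begin{proof}
For $S\subseteq[k]$ let $P_S=\prod_{l\in S}\Phi_l\prod_{l\notin S}\Psi_l$. These polynomials involve at most $\mu=(k\Delta+1)^\nu$ monomials. A sum of distinct $P_S$ has integer coefficients of absolute value at most $2^{kh+k}$, so there are at most $2^{\mu(kh+k+2)}$ such sums. There are $2^{2^k}$ families of sets $S$. If the inequality fails, two families have the same sum. Hence $\sum_S e_SP_S=0$ with $e_S\in\{0,\pm1\}$ not all zero. But the numbers $|P_S(\xi)|$ are positive, and any two differ by a factor of at least $2$. So the largest term of this sum at $\xi$ exceeds all the others together, a contradiction.
\end{proof}

\begin{lemma}\label{rootsize}
Let $\beta\ne0$ be a root of a nonzero real polynomial $\sum_{i=0}^Dq_it^i$. Then there are $j\in[D]$ and $i$ such that $q_iq_{i+j}\ne0$ and
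\[
\big|\,j\log|\beta|-\log|q_i/q_{i+j}|\,\big|\le\log D .
\]
\end{lemma}
\begin{proof}
The terms $q_i\beta^i$ sum to zero. Hence the largest of their absolute values is at most $D$ times the second largest. Take these two terms.
\end{proof}

Logarithms are not available in our model. The next lemma provides a substitute.

\begin{lemma}\label{logs}
Let $D,P,E$ be positive integers, counted among the dimensions. To each nonzero algebraic number $\beta$ of degree at most $D$ one can attach, in strongly polynomial time, an implicitly represented real number $\theta(\beta)$ with the following properties.
\begin{enumerate}
\item $|\theta(\beta)-\log|\beta||\le 1/(2E)$.
\item The sign of $c_0+\sum_{l=1}^Pc_l\theta(\beta_l)$, for integers $|c_l|\le2^P$, can be found in strongly polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} Find $i,j$ as in Lemma \ref{rootsize} by trying all pairs. Approximate $|\beta^jq_{i+j}/q_i|\in[1/D,D]$ by a rational number, using bisection. This gives a positive $\omega\in\F$ such that $j^{-1}\log\omega$ is within $1/(4E)$ of $\log|\beta|$.

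Put $Q=P+D^2+E$, and call $\omega$ \emph{moderate} if $|\log\omega|\le2^Q$. To test this, square the number $2$ at most $Q$ times, stopping as soon as $\max(\omega,1/\omega)$ is passed. If $\omega$ is moderate, binary search among the powers of $2$, followed by bisection, gives a multiple of $1/(8E)$ within $1/(4E)$ of $j^{-1}\log\omega$. Let $\theta(\beta)$ be this rational number. If $\omega$ is not moderate, let $\theta(\beta)=j^{-1}\log\omega$, represented by the pair $(\omega,j)$.

\noindent\emph{(2)} After multiplication by $8E\cdot D!$ the expression becomes $c_0'+\sum c_l'\log\omega_l$. Here the $c_l'$ are integers with $O(Q)$ bits, and the sum runs over the $\omega_l$ that are not moderate. If the sum is empty we read off the sign of $c_0'$. Otherwise we compare $2^{c_0'}\prod\omega_l^{c_l'}$ with $1$, using repeated squaring. On rational input the length of these powers is at most $2^{O(Q)}$ times the total length of the $\omega_l$. One of the $\omega_l$ has length at least $2^Q$, so this is polynomial in the total length.
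\end{proof}

We use two facts about lattice reduction \cite{LLL}. For $\alpha\in\mathbb Q^\kappa$ and rational $0<\delta<1$ one can find in polynomial time an integer $1\le q\le2^{\kappa^2}\delta^{-\kappa}$ and $v\in\Z^\kappa$ with $\|q\alpha-v\|_\infty\le\delta$. Also, a rational lattice of rank $\kappa$ has a basis $b_1,\ldots,b_\kappa$, computable in polynomial time, with the following property. If a lattice vector $v$ has a nonzero coefficient at $b_s$, then $\|b_s\|^2\le2^{\kappa-1}\|v\|^2$. We call such a basis \emph{reduced}.

The next lemma is the theorem of Frank and Tardos \cite{FT}. We repeat the proof to show that it needs only sign tests.

\begin{lemma}\label{FT}
Let $\theta_1,\ldots,\theta_k$ be real numbers, accessible only through the signs of integer combinations of $1,\theta_1,\ldots,\theta_k$, and let $H$ be a positive integer. In time polynomial in $k$ and $\log H$ one can find rational $\bar\theta_1,\ldots,\bar\theta_k$ such that $c_0+\sum c_l\theta_l$ and $c_0+\sum c_l\bar\theta_l$ have the same sign for all $c\in\Z^{k+1}$ with $\|c\|_1\le H$.
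\end{lemma}
\begin{proof}
Let $\kappa=k+1$, $Q=2^{\kappa^2}(4H)^\kappa$ and $w=(1,\theta_1,\ldots,\theta_k)$. While $w\neq0$, put $\mu=\|w\|_\infty$ and approximate $w/\mu$ within $1/(4HQ)$ by bisection. Lattice reduction gives $1\le q\le Q$ and $v\in\Z^\kappa$ with $\|qw/\mu-v\|_\infty\le1/(2H)$. Replace $w$ by $w'=qw-\mu v$.

The support of $w'$ is strictly smaller than that of $w$, so there are at most $\kappa$ rounds. Throughout, the coordinates of $w$ are integer combinations of the original ones, with coefficients at most $(2Q)^\kappa$. If $\|c\|_1\le H$ then $|c\cdot w'|\le\mu/2$. Hence $c\cdot w$ has the sign of $c\cdot v$ when $c\cdot v\ne0$, and the sign of $c\cdot w'$ otherwise. Let $v^1,v^2,\ldots$ be the vectors found. As $\|v^s\|_\infty\le Q$, the vector $\sum_s(3HQ)^{-s}v^s$ gives the same signs as the original $w$. Its first coordinate is therefore positive, and we divide by it.
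\end{proof}

We finally state the price search. A \emph{slot} is a pair $(i,h)\in[N]\times\{\pm1\}$. A \emph{hypothesis} is a set of slots with an integer \emph{demand} $a_{i,h}\in[-R,R]$ for each. At a price vector $p\in\mathbb Q^N$ the \emph{surplus} of the slot $(i,h)$ is $a_{i,h}-hp_i$. A query at $p$ is answered by a vector $\sigma\in\{\pm1\}^N$. A hypothesis is \emph{consistent} with the answer if $\sigma_i=h$ for each of its slots $(i,h)$ whose surplus is maximal and nonnegative.

\begin{theorem}[{\cite[\S6]{OAI}}, see {\cite[\S4]{Com}}]\label{price}
There is a deterministic algorithm which, given $N$ and $R$, makes queries and stops after a number of bit operations polynomial in $N$ and $\log R$. It returns a vector $p$ such that every hypothesis consistent with all the answers satisfies $hp_i\ge a_{i,h}$ on all its slots.
\end{theorem}

\section{Linear inequalities and the sizes of minors}\label{sec:minors}
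In this section $M\in\R^{m\times n}$ is a constant matrix and $N=m+n$. Call $M$ \emph{solvable} if there is $\x\ge\0$ with $M\x\ge\0$ and $x_1>0$. Let $W=[M\ \ {-I_m}]$. By Farkas' lemma, exactly one of $\ker W$ and $(\ker W)^\perp$ contains a nonnegative vector with positive first coordinate. It is $\ker W$ if and only if $M$ is solvable.

For an $m$-subset $J\subseteq[N]$ let $w_J$ be the determinant of the columns $J$ of $W$. For $i\in J$ and $j\notin J$ write $J_{ij}=(J\setminus\{i\})\cup\{j\}$. If $w_J\neq0$, Cramer's rule gives numbers $T_{ij}=\pm w_{J_{ij}}/w_J$, with signs $\pm$ that depend only on the indices, such that
\begin{equation}\label{tableau}
\ker W=\Big\{\vv:\ v_i=\sum_{j\notin J}T_{ij}v_j,\ i\in J\Big\},\qquad
(\ker W)^\perp=\Big\{\vv:\ v_j=-\sum_{i\in J}T_{ij}v_i,\ j\notin J\Big\}.
\end{equation}

\begin{definition}
A \emph{minor machine} is a deterministic Turing machine that receives only $m$ and $n$, and may ask two kinds of questions.
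\begin{enumerate}
\item It may \emph{inspect} a set $J$. It is told a sign, and if this sign is not zero then a real number $\theta_J$ is stored out of its sight.
\item It may ask for the sign of an integer combination of $1$ and the stored numbers. This is always answered exactly.
\end{enumerate}
The answers are \emph{$\varepsilon$-valid for $M$} if, for each inspected $J$, the reported sign is that of $w_J$, and $|\theta_J-\log|w_J||\le\varepsilon$ when $w_J\ne0$.
\end{definition}

\begin{theorem}\label{machine}
There are a minor machine and polynomially bounded, efficiently computable integers $E=E(N)$ and $P=P(N)$ with the following property. If the answers are $(1/E)$-valid for $M$, then the machine stops within $P$ steps and decides correctly whether $M$ is solvable.
\end{theorem}

For the proof we fix
\[
C=32N^2,\qquad \eta=1/C,\qquad K=2NC,\qquad \cut(s)=\max(-K,\min(s,K)).
\]
Each $w_J$ is an integer polynomial in the entries of $M$. Let $k_0=O(N^2\log N)$ be the bound on $k$ given by Lemma \ref{count} for $\nu=h=N^2$ and $\Delta=N$. Put $E=(4N+1)C+k_0+1$ and $\varepsilon=1/E$. We assume that the answers are $\varepsilon$-valid for $M$.

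The machine works in \emph{phases}. Within a phase it replaces the numbers $\log|w_J|$, which may be arbitrarily large, by short rational \emph{proxies} $\bar w_J$.

\begin{lemma}\label{proxy}
The phases can be organized so that the following hold.
\begin{enumerate}
\item Each phase begins with an integer $\Omega$ of polynomial bit length. On inspecting a set $J$ with $w_J\ne0$ for the first time in the phase, the machine in polynomial time either abandons the phase or computes a rational $\bar w_J$ with $|\bar w_J|\le\Omega$.
\item At most $k_0$ phases are abandoned.
\item Let $J_1,\ldots,J_r$, $r\le2N$, be sets that received proxies in one phase, with repetitions allowed, and let $e_l=\pm1$. Then
\begin{equation}\label{star}
\Big|\cut\Big(\sum_le_l\bar w_{J_l}\Big)-\cut\Big(\sum_le_l\log|w_{J_l}|\Big)\Big|\le\eta .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} The machine keeps a list $\theta_1,\ldots,\theta_k$ of stored numbers, called \emph{seeds}, which is initially empty. Put
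\[
H=2^{k+2},\qquad H'=EH^{2N}\big(2N(k+1)H+K\big).
\]
At the start of a phase apply Lemma \ref{FT} to the seeds with parameter $H'$, obtaining $\bar\theta_1,\ldots,\bar\theta_k$. Let $\Omega=\lceil H(1+\sum|\bar\theta_l|)\rceil$.

Let $\theta=\theta_J$ be the number stored for an inspected set. Apply Lemma \ref{FT} to $\theta_1,\ldots,\theta_k,\theta$ with parameter $(k+2)H$, obtaining $\hat\theta_1,\ldots,\hat\theta_k,\hat\theta$. Compute a reduced basis of the lattice
\[
\Big\{\Big(c_1,\ldots,c_k,\,q,\,q\hat\theta-\sum c_l\hat\theta_l\Big):\ c_l,q\in\Z\Big\}.
\]
Suppose that some basis vector has $q\ne0$ and length at most $H$. We may assume $q>0$. Preservation of signs gives $|q\theta-\sum c_l\theta_l|\le H$. By bisection find an integer $c_0$ with $|c_0|\le HE$ and $|q\theta-\sum c_l\theta_l-c_0\varepsilon|\le\varepsilon$. Define
\[
w'_J=\frac1q\Big(c_0\varepsilon+\sum c_l\theta_l\Big),\qquad \bar w_J=\frac1q\Big(c_0\varepsilon+\sum c_l\bar\theta_l\Big).
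\]
Then $|\bar w_J|\le\Omega$ and $|w'_J-\log|w_J||\le2\varepsilon$. If there is no such basis vector, add $\theta$ to the seeds and abandon the phase. By part \emph{(2)} we have $k\le k_0$, so all these steps take polynomial time.

\noindent\emph{(2)} We claim that a new seed satisfies $|\theta-\sum c_l\theta_l|>2$ for all $c\in\{0,\pm1\}^k$. Otherwise, by preservation of signs, the lattice contains a vector with $q=1$ and squared length at most $k+5$. This vector involves a basis vector with $q\ne0$. The squared length of that basis vector is at most $2^k(k+5)\le H^2$, so the phase would not have been abandoned.

It follows by induction that any two subset sums of the seeds differ by more than $2$. Suppose that there are $k_0+1$ seeds. As $(k_0+1)\varepsilon\le1$, any two subset sums of the corresponding numbers $\log|w_J|$ differ by at least $1$. This contradicts Lemma \ref{count}.

\noindent\emph{(3)} Let $s'=\sum e_lw'_{J_l}$ and $\bar s=\sum e_l\bar w_{J_l}$. Let $a$ be an integer with $|a\varepsilon|\le K$. Multiply $s'-a\varepsilon$ by $E$ and by the $r$ denominators $q$. The result is an integer combination of $1,\theta_1,\ldots,\theta_k$ whose coefficient vector has $\ell_1$-norm at most $H'$. Hence $s'-a\varepsilon$ and $\bar s-a\varepsilon$ have the same sign. As this holds for every such $a$, we get $|\cut(s')-\cut(\bar s)|\le\varepsilon$. Also $s'$ is within $4N\varepsilon$ of $\sum e_l\log|w_{J_l}|$, and $(4N+1)\varepsilon\le\eta$.
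\end{proof}

For a price vector $p$ put $f(J)=\bar w_J+\sum_{i\in J}p_i$, with $f(J)=-\infty$ if $w_J=0$.

\begin{lemma}\label{exchange}
In time polynomial in $N$ and the length of $p$, the machine either abandons the phase or finds $J$ with $w_J\ne0$ and $f(J_{ij})\le f(J)+1$ for all $i\in J$, $j\notin J$.
\end{lemma}
\begin{proof}
Start with $J^0=\{n+1,\ldots,N\}$. Inspect $J^s$ and all the sets $J^s_{ij}$. Let $J^{s+1}$ be one of the latter with the largest value of $f$, and move to it if the gain $\gamma_s=f(J^{s+1})-f(J^s)$ exceeds $1$.

Suppose that $J^r$ is reached, and let $s<r$. Up to sign, $w_{J^r}/w_{J^s}$ is the minor of the matrix $[T_{ij}]$ of $J^s$ with rows $J^s\setminus J^r$ and columns $J^r\setminus J^s$. Expanding it, we find a bijection $\pi$ from these rows to these columns such that
\[
\log|w_{J^r}|-\log|w_{J^s}|-\sum_i\big(\log|w_{J^s_{i\pi(i)}}|-\log|w_{J^s}|\big)\le\log N! .
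\]
After cancellation the left side has at most $2N$ terms. By \eqref{star} the same expression in the proxies is at most $N^2$. Replacing the proxies by the values of $f$ does not change it, since the prices cancel.

Hence $g_s=f(J^r)-f(J^s)$ satisfies $g_s\le N\gamma_s+N^2$, and so $g_{s+1}-N^2\le(1-1/N)(g_s-N^2)$. Moreover $g_0\le2\Omega+\|p\|_1$ and $g_s\ge r-s$. Therefore $r=O(N^2+N\log(2\Omega+\|p\|_1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{machine}]
In each phase the machine runs the algorithm of Theorem \ref{price} with $R=N(2\Omega+C+1)+2$.

To answer a query $p$, it finds $J$ by Lemma \ref{exchange}. Let $\hat T_{ij}$ have the sign of $T_{ij}$ and absolute value $2^{f(J_{ij})-f(J)}\le2$. The machine computes short rational numbers $\tilde T_{ij}$ within $\eta$ of $\hat T_{ij}$ and forms the polytopes
\begin{align*}
\Pi_+&=\Big\{\x\in[0,1]^N:\ \Big|x_i-\sum_{j\notin J}\tilde T_{ij}x_j\Big|\le5N\eta,\ i\in J\Big\},\\
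\Pi_-&=\Big\{\y\in[0,1]^N:\ \Big|y_j+\sum_{i\in J}\tilde T_{ij}y_i\Big|\le5N\eta,\ j\notin J\Big\}.
\end{align*}
It answers $\sigma_i=+1$ if $\Pi_+$ has a point with $x_i\ge1/2$, and $\sigma_i=-1$ otherwise. These are linear programs with short rational data, solvable in polynomial time \cite{GLS}. For $\x\in\Pi_+$ and $\y\in\Pi_-$ we have
\begin{equation}\label{orth}
\x\trans\y=\sum_{i\in J}y_i\Big(x_i-\sum_{j\notin J}\tilde T_{ij}x_j\Big)+\sum_{j\notin J}x_j\Big(y_j+\sum_{i\in J}\tilde T_{ij}y_i\Big)\le5N^2\eta<\frac14 .
\end{equation}

By Lemma \ref{proxy}, some phase is completed within polynomial time. The machine declares $M$ solvable if and only if the price vector returned in that phase has $p_1>0$. We show that this verdict is correct.

Let $\vv\ge\0$ with $v_1>0$ lie in $\ker W$ or in $(\ker W)^\perp$. Put $h=+1$ in the first case and $h=-1$ in the second. Let $S$ be the support of $\vv$. For each query of the completed phase, $\vv$ satisfies the appropriate equations \eqref{tableau} for the set $J$ of that query. Multiply such an equation by $|w_J|$ and drop the zero terms. It takes the form
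\begin{equation}\label{rel}
\sum_le_l2^{t_l}=0,\qquad e_l=\pm1,\quad t_l=\log|w_{J(l)}|+\log v_l .
\end{equation}
Here $l$ runs over a subset of $S$, and each $J(l)$ has a proxy.

We look for real numbers $\alpha_l$, $l\in S$, to take the place of $\log v_l$. In each equation \eqref{rel} put $\bar t_l=\bar w_{J(l)}+\alpha_l$, and require
\begin{equation}\label{diff}
\bar t_l-\bar t_{l'}\le\max(t_l-t_{l'},-C)+\eta\qquad\text{whenever } l\ne l' \text{ and } t_l-t_{l'}\le C .
\end{equation}
These are difference constraints
\[
\alpha_l-\alpha_{l'}\le\bar w_{J(l')}-\bar w_{J(l)}+q+\eta,\qquad q=\max(t_l-t_{l'},-C)\in[-C,C].
\]
The numbers $\log v_l$ satisfy the same constraints with true logarithms in place of the proxies and without $\eta$. Consider a simple cycle of constraints, which has length at most $N$. Let $s$ and $\bar s$ be the signed sums of the true logarithms and of the proxies along it, and let $q^*$ be the sum of the numbers $q$. Then $s\ge-q^*$ and $|q^*|\le K/2$. By \eqref{star}, $\bar s\ge-q^*-\eta$. So no cycle has negative weight. Shortest path distances from an added source now give a solution of \eqref{diff} with $-N(2\Omega+C+1)\le\alpha_l\le0$.

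Fix an equation \eqref{rel} with at least one term, and let $l^*$ maximize $t_l$. If $t_{l^*}-t_l\le C$, then by \eqref{diff} the numbers $\bar t_l-\bar t_{l^*}$ and $t_l-t_{l^*}$ differ by at most $\eta$. Otherwise both are at most $-C+\eta$. In both cases $|2^{\bar t_l-\bar t_{l^*}}-2^{t_l-t_{l^*}}|\le2\eta$. Hence
\begin{equation}\label{approxrel}
\Big|\sum_le_l2^{\bar t_l}\Big|\le2N\eta\max_l2^{\bar t_l}.
\end{equation}

Now fix a query $p$. Let $\mu=\max_{l\in S}(\alpha_l-hp_l)$. Define $\x\in[0,1]^N$ by $x_l=2^{\alpha_l-hp_l-\mu}$ for $l\in S$, and $x_l=0$ otherwise. If $h=+1$, multiply the sum in \eqref{approxrel} for the equation of $i\in J$ by $2^{-\bar w_J-p_i-\mu}$. Up to sign it becomes $x_i-\sum_j\hat T_{ij}x_j$. If $h=-1$, multiply the sum for the equation of $j\notin J$ by $2^{-\bar w_J+p_j-\mu}$. Up to sign it becomes $x_j+\sum_i\hat T_{ij}x_i$. Each term now has absolute value at most $2$, so these expressions have absolute value at most $4N\eta$. Replacing $\hat T$ by $\tilde T$ adds at most $N\eta$. Thus $\x\in\Pi_+$ if $h=+1$, and $\x\in\Pi_-$ if $h=-1$.

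Consider the hypothesis with slots $(l,h)$, $l\in S$, and demands $a_{l,h}=\lfloor\alpha_l-\alpha_1\rfloor+1\in[-R,R]$. If the slot $(l,h)$ has maximal surplus at $p$, then $x_l>1/2$. For $h=+1$ the answer is then $\sigma_l=+1$ by definition. For $h=-1$ it is $\sigma_l=-1$ by \eqref{orth}. So the hypothesis is consistent with every answer of the phase. By Theorem \ref{price} the returned vector satisfies $hp_1\ge a_{1,h}=1$.
\end{proof}

\section{Feasibility at a given value of the parameter}\label{sec:fixed}
We return to the system $\cS(t)$. Put $M(t)=[-\g(t)\ \ G(t)]$. Then $\cS(t)$ is feasible if and only if $M(t)$ is solvable. Write all the inequalities of $\cS(t)$, including $\z\ge\0$, as $\hat G(t)\z\ge\hat\g(t)$. In this section the degree of a given algebraic number is counted among the dimensions.

\begin{lemma}\label{point}
Let $\tau$ be an algebraic number. The following can be done in strongly polynomial time.
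\begin{enumerate}
\item Decide whether $\cS(\tau)$ is feasible.
\item If it is, find a set $I$ of $n$ rows such that $\hat G_I(\tau)$ is invertible and $\hat G_I(\tau)^{-1}\hat\g_I(\tau)$ solves $\cS(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} Run the machine of Theorem \ref{machine} for $M(\tau)$. Each $w_J$ is the value at $\tau$ of a polynomial determinant. Report its sign, and use Lemma \ref{logs} to store $\theta_J$ and to answer the questions of the second kind.

\noindent\emph{(2)} Go through the inequalities in turn, and make each one an equation if the system remains feasible. At the end, every remaining inequality is strict on the whole solution set. So this set is both open and closed in the affine space defined by the equations, and hence equal to it. It lies in $\R^n_+$, so it is a point. Thus the equations have rank $n$. Choose $n$ independent ones greedily, by testing Gram determinants at $\tau$.
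\end{proof}

By Farkas' lemma, $\cS(t)$ is infeasible if and only if the system
\[
\cS'(t):\qquad -G(t)\trans\y\ge\0,\quad \g(t)\trans\y\ge1,\quad\y\ge\0
\]
is feasible. It has the same form as $\cS(t)$. Write it as $\hat G'(t)\y\ge\hat\g'(t)$.

\begin{definition}
Let $\cP$ consist of the polynomials $t$ and $t-1$, together with the minors of $[\hat G\ \hat\g]$ and $[\hat G'\ \hat\g']$ that are not identically zero. A \emph{breakpoint} is a root in $[0,1]$ of a member of $\cP$. The \emph{status} of $t\in[0,1]$ is the answer to the question whether $t\in\cF$.
\end{definition}

All members of $\cP$ have degree at most $D=d(m+n+2)$. There may be exponentially many breakpoints. We always represent a breakpoint by a member of $\cP$.

\begin{lemma}\label{snap}
Given an algebraic number $\tau\in[0,1]$, one can find in strongly polynomial time its status and breakpoints $u,v$ such that one of the following holds.
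\begin{enumerate}
\item $u=\tau=v$.
\item $u<\tau<v$, and the status is constant on $(u,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\cS(\tau)$ is feasible. Otherwise argue in the same way with $\cS'$. Take $I$ from Lemma \ref{point} and put $\z(t)=\hat G_I(t)^{-1}\hat\g_I(t)$. For $i\notin I$, the slack of the $i$-th inequality at $\z(t)$ is
\[
\pm\det[\hat G\ \hat\g]_{I\cup\{i\}}(t)\big/\det\hat G_I(t),
\]
where the sign depends only on the indices. List those of these determinants that are not identically zero, together with $t$ and $t-1$. If a listed polynomial vanishes at $\tau$, case \emph{(1)} holds. Otherwise let $u$ and $v$ be the nearest roots of listed polynomials on the two sides of $\tau$. No slack changes sign on $(u,v)$, so $\z(t)$ solves $\cS(t)$ there.
\end{proof}

\section{Exact computation of a boundary point}\label{sec:boundary}
A \emph{bracket} is an interval $[a,b]$ whose ends are breakpoints of different status. By the assumption of Theorem \ref{mainLP}, $[0,1]$ is a bracket.

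To \emph{split} a bracket at an algebraic number $\tau\in(a,b)$, compute $u$ and $v$ by Lemma \ref{snap}. Suppose that $\tau$ has the status of $b$. Then $u\ge a$, and we compute the status of $u$. If it equals that of $\tau$, we replace the bracket by $[a,u]$. If it does not, then $u<\tau$, and $u$ differs in status from every point of $(u,\tau)$. In that case $u$ is a boundary point of $\cF$, and we stop. If $\tau$ has the status of $a$, we treat $v$ in the same way. Thus a split either finds a boundary point or produces a bracket contained in $[a,\tau]$ or in $[\tau,b]$.

The reason for keeping the ends at breakpoints is the following lemma.

\begin{lemma}\label{scales}
There is a polynomial $k_1(m,n,d)$ with the following property. Let $c\in\R$, let $u_l,v_l$, $l\in[k]$, be breakpoints different from $c$, and put
\[
\gamma_l=\log\left|\frac{u_l-c}{v_l-c}\right| .
\]
If $\gamma_1\ge1$ and $\gamma_{l+1}\ge2\gamma_l$ for all $l<k$, then $k\le k_1(m,n,d)$.
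\end{lemma}
\begin{proof}
Let $\xi$ be the real vector that consists of $c$ and the coefficients of the entries of $G$ and $\g$. For $p\in\cP$, the coefficients of $p(c+t)$ are values at $\xi$ of integer polynomials. The degrees of these integer polynomials, and the logarithms of the sums of the absolute values of their coefficients, are polynomially bounded in $m,n,d$.

The number $u_l-c$ is a nonzero root of one such $p(c+t)$. By Lemma \ref{rootsize} there are $j\in[D]$ and two of these integer polynomials, $\Phi$ and $\Psi$, such that $j\log|u_l-c|$ is within $\log D$ of $\log|\Phi(\xi)/\Psi(\xi)|$. Let $j',\Phi',\Psi'$ be the same data for $v_l-c$. Then
\[
\theta_l=\log\left|\frac{(\Phi^{j'}\Psi'^{\,j})(\xi)}{(\Psi^{j'}\Phi'^{\,j})(\xi)}\right|
\qquad\text{satisfies}\qquad |\theta_l-jj'\gamma_l|\le2D\log D\le 2D^2 .
\]

Let $s=\lceil\log(16D^2)\rceil$. For $l>s$ we have $\gamma_l\ge16D^2$, and so $\gamma_l/2\le\theta_l\le2D^2\gamma_l$. It follows that $\theta_l\ge1$ and $\theta_{l+s}\ge8D^2\gamma_l\ge4\theta_l$. Hence any two subset sums of $\theta_{s+1},\theta_{2s+1},\theta_{3s+1},\ldots$ differ by at least $1$. Lemma \ref{count} bounds the length of this subsequence by a polynomial in $m,n,d$.
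\end{proof}

\begin{lemma}\label{away}
Let a bracket, an algebraic number $c$ and $0<\delta\le1$ be given. After $O(k_1+\log(2/\delta))$ splits, either a boundary point of $\cF$ has been found, or the bracket $[a,b]$ satisfies
\begin{equation}\label{ratio}
c\notin[a,b],\qquad |t-c|\le2^\delta|t'-c|\quad\text{for all }t,t'\in[a,b].
\end{equation}
Each split point is a fixed expression in $c$ and at most two breakpoints.
\end{lemma}
\begin{proof}
Assume that no split finds a boundary point. If $a<c<b$, split at $c$. Then $c\le a$ or $c\ge b$. The two cases are symmetric, so let $c\le a$.

We first move $a$ away from $c$. Let $b_0$ be the present right end. As long as $a=c$, split at
\[
\tau=c+\frac{(b-c)^2}{2(b_0-c)}\in(a,b).
\]
If the left end moves, then $a>c$ and this stage is over. Otherwise the new right end lies in $(c,\tau]$. So the number $\gamma=\log\big((b_0-c)/(b-c)\big)$, which is initially $0$, is replaced by a number that is at least $2\gamma+1$. By Lemma \ref{scales} this happens at most $k_1$ times.

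Now $c<a$. Split repeatedly at
\[
\tau=c+\sqrt{(a-c)(b-c)}\in(a,b).
\]
Each split reduces $\gamma=\log\big((b-c)/(a-c)\big)$ to at most half of its value. Read in reverse order, the values of $\gamma$ that are at least $1$ form a sequence as in Lemma \ref{scales}. So there are at most $k_1$ of them. After $\lceil\log(1/\delta)\rceil$ further splits we have $\gamma\le\delta$, which gives \eqref{ratio}.
\end{proof}

\begin{lemma}\label{freeze}
Let a bracket, a nonzero $p\in\F[t]$ of degree at most $D$, and a positive integer $E$ be given, with $E$ counted among the dimensions. In strongly polynomial time one can find either a boundary point of $\cF$, or a bracket $[a,b]$ inside the given one on which $p$ has no zero and
\[
\big|\log|p(t)|-\log|p(a)|\big|\le\frac1{2E}\qquad\text{for all }t\in[a,b].
\]
\end{lemma}
\begin{proof}
We may assume that $p$ is not constant. Let $\zeta_1,\ldots,\zeta_r$ be its complex roots. The resultant of $p(s)$ and $p(2t-s)$ with respect to $s$ is a nonzero multiple of $\prod_{i,j}(2t-\zeta_i-\zeta_j)$. Its real roots include the real parts of all the $\zeta_i$. Apply Lemma \ref{away} to each of its at most $D^2$ real roots $c$ in turn, with $\delta=1/(2DE)$. The property \eqref{ratio} persists when the bracket shrinks.

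If $c=\operatorname{Re}\zeta_i$ then $|t-\zeta_i|^2=(t-c)^2+(\operatorname{Im}\zeta_i)^2$. So on the final bracket $|t-\zeta_i|$ is positive and varies by a factor of at most $2^\delta$. Multiplying over $i$ gives the assertion.

The ends of every bracket are roots of members of $\cP$, and each split point is built from two breakpoints and $c$. Hence degrees, and bit lengths on rational input, do not accumulate from one split to the next. Each split is therefore strongly polynomial, by Lemmas \ref{point} and \ref{snap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainLP}]
Start with the bracket $[0,1]$. Run the machine of Theorem \ref{machine} for matrices of the size of $M(t)$, and let $E$ and $P$ be its constants. When the machine inspects a new set $J$, compute the polynomial $w_J(t)$, which has degree at most $D$. If it is identically zero, report the sign $0$. Otherwise apply Lemma \ref{freeze} to it. If this finds a boundary point, output that point and stop. If not, let $[a,b]$ be the new bracket. Report the sign of $w_J(a)$ and store $\theta_J=\theta(w_J(a))$, as given by Lemma \ref{logs}. Questions of the second kind are also answered by Lemma \ref{logs}.

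The brackets are nested. So at every moment all the answers given so far are $(1/E)$-valid for $M(t)$, for every $t$ in the current bracket. In particular they can be extended to a valid run for $M(a)$, and therefore the machine makes at most $P$ steps.

Suppose that the machine stops with a verdict. By Theorem \ref{machine} this verdict is correct for both $M(a)$ and $M(b)$. That is impossible, since $a$ and $b$ differ in status. Hence one of the at most $P$ applications of Lemma \ref{freeze} finds a boundary point. These applications are strongly polynomial, and the data passed between them are breakpoints and minors of the input. So the whole algorithm is strongly polynomial.
\end{proof}

\section{Pairs of nonnegative matrices}\label{sec:pairs}
Call the family $\cS(t)$ \emph{increasing} if $1\in\cF$, and $t\in\cF$ implies $[t,1]\subseteq\cF$. For such a family we can compute $\inf\cF$ in strongly polynomial time. It is $0$ if $0\in\cF$, and otherwise it is the only boundary point of $\cF$ in $[0,1]$.

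\begin{proof}[Proof of Theorem \ref{mainCW}]
\emph{(1)} Consider the inequalities
\begin{equation}\label{pencil}
\big(tB-(1-t)A\big)\x\ge\0,\qquad\x\ge\0 .
\end{equation}
For $t<1$ they say that $A\x\le\lambda B\x$ with $\lambda=t/(1-t)$. Adding the inequality $\1\trans\x\ge1$ gives an increasing family. If $\tau$ is its infimum then $\hat\rho(A,B)=\tau/(1-\tau)$, which is read as $\infty$ when $\tau=1$. Adding $\x\ge\1$ instead gives $\rho(A,B)$ in the same way.

\noindent\emph{(2)} Up to scaling, the weak optimal vectors are the solutions of
\[
\x\ge\0,\qquad A\x\le\hat\rho(A,B)B\x,\qquad \1\trans\x\ge1 .
\]
For $j=1,\ldots,n$, add the equation $x_j=0$ if the system remains feasible. Any solution of the final system has minimal support. The tests are made, and a solution is found, by Lemma \ref{point}.

Now let $0<\rho=\rho(A,B)<\infty$. An optimal vector exists by \cite[Lemma 2.6]{Fri}. We observe that every $\x\gneq\0$ with $r(A,B,\x)=\rho$ is optimal. Indeed, let $\x_k$ be a minimizing sequence of positive probability vectors. The positive vectors $\x+\x_k/k$ converge to $\x$, and
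\[
\rho\le r(A,B,\x+\x_k/k)\le r(A,B,\x_k).
\]
So up to scaling, the optimal vectors form the union over $i\in[m]$ of the polyhedra
\[
\x\ge\0,\qquad A\x\le\rho B\x,\qquad (A\x)_i=\rho(B\x)_i\ge1 .
\]
For $j=1,\ldots,n$, add $x_j=0$ to all of them if at least one remains nonempty. Any point of the final union is a minimal optimal vector.

\noindent\emph{(3)} For each nonzero row $i$ of $B$ let $\lambda_i$ be the infimum of the $\lambda\geq0$ for which some $\x\ge\0$ satisfies $A\x\le\lambda B\x$ and $(B\x)_i\ge1$. It is computed from \eqref{pencil} as in part \emph{(1)}.

Let $(\lambda,\x,\y)$ be an equilibrium, and choose $i$ with $y_i(B\x)_i>0$. Clearly $\lambda_i\le\lambda$. Suppose that $\x'\ge\0$ and $A\x'\le\lambda'B\x'$ with $\lambda'<\lambda$. Then
\[
\lambda\y\trans B\x'\le\y\trans A\x'\le\lambda'\y\trans B\x',
\]
so $\y\trans B\x'=0$ and $(B\x')_i=0$. Hence $\lambda=\lambda_i$.

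It therefore suffices to test, for each $i$ with $0<\lambda_i<\infty$, the two systems
\[
\x\ge\0,\ \ A\x\le\lambda_iB\x,\ \ (B\x)_i\ge1\qquad\text{and}\qquad \y\ge\0,\ \ \y\trans A\ge\lambda_i\y\trans B,\ \ y_i\ge1 .
\]
When both are feasible their solutions form an equilibrium, and every equilibrium value is obtained in this way.

\noindent\emph{(4)} By \cite[Theorem 6.5]{Fri}, the quotient of a WN-pair is the minimum of $\rho(B_\cK^{-1}A_\cK)$ over the sets $\cK$ for which $B_\cK$ is monomial. So if $n>m$, some column can be deleted in such a way that the remaining pair is a WN-pair with the same quotient. Find such a column by part \emph{(1)}, and repeat until $m$ columns are left.
\end{proof}

\section{Fractional programs and games of rank one}\label{sec:appl}
\begin{corollary}\label{glfp}
Let $\Pi$ be a nonempty polyhedron given by linear inequalities. Let $a_i,b_i$, $i\in[m]$, be affine functions with $b_i>0$ on $\Pi$. Then
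\[
\inf_{\z\in\Pi}\ \max_{i\in[m]}\ \frac{a_i(\z)}{b_i(\z)}
\]
can be computed exactly in strongly polynomial time, together with a minimizer if one exists.
\end{corollary}
\begin{proof}
Find a point of $\Pi$ by Lemma \ref{point}, and let $\lambda_0$ be the value of the objective there. Consider the system
\[
\z\in\Pi,\qquad \big(t\lambda_0-(1-t)\big)b_i(\z)\ge t\,a_i(\z),\quad i\in[m].
\]
It is infeasible for $t=0$. For $t>0$ it says that the objective is at most $\lambda_0-(1-t)/t$. So the family is increasing. If $\tau$ is its infimum, the optimal value is $\lambda_0-(1-\tau)/\tau$, read as $-\infty$ when $\tau=0$. The minimizers are the solutions of the system at $\tau$, and Lemma \ref{point} finds one if there is one.
\end{proof}

A classical special case is best uniform rational approximation on a finite set. Given points $\xi_i$ and values $f_i$, one minimizes $\max_i|f_i-p(\xi_i)/q(\xi_i)|$ over polynomials $p,q$ of prescribed maximal degrees with all $q(\xi_i)\ge1$.

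The last application uses a family that need not be increasing. The reduction to one parameter is due to Adsul, Garg, Mehta, Sohoni and von Stengel \cite{AGMSS}, who obtained a polynomial time algorithm from it by bisection.

\begin{corollary}
Let $U\in\R^{m\times n}$, $\mathbf a\in\R^m$ and $\mathbf b\in\R^n$. A Nash equilibrium of the bimatrix game $(U,-U+\mathbf a\mathbf b\trans)$ can be computed in strongly polynomial time.
\end{corollary}
\begin{proof}
Let $Z(\lambda)$ be the set of pairs $(\x,\y)$ of optimal strategies in the zero-sum game with matrix $U-\lambda\1\mathbf b\trans$. If $(\x,\y)\in Z(\lambda)$ and $\mathbf a\trans\x=\lambda$, then $(\x,\y)$ is a Nash equilibrium of the given game. With the value of the zero-sum game as an extra variable, the conditions $(\x,\y)\in Z(\lambda)$ and $\mathbf a\trans\x\le\lambda$ form a linear system whose coefficients are affine in $\lambda$. It is infeasible at $\min_i a_i-1$ and feasible at $\max_i a_i$.

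Theorem \ref{mainLP} gives a boundary point $\lambda^*$ between these two values. By compactness, $Z(\lambda^*)$ contains a pair with $\mathbf a\trans\x\le\lambda^*$ and a pair with $\mathbf a\trans\x\ge\lambda^*$. As $Z(\lambda^*)$ is convex, it contains a pair with $\mathbf a\trans\x=\lambda^*$. Lemma \ref{point} finds one.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGMSS} B.~Adsul, J.~Garg, R.~Mehta, M.~Sohoni and B.~von Stengel, Fast algorithms for rank-1 bimatrix games, \emph{Oper. Res.} 69 (2021), 613--631.
\bibitem{ABH} C.~Avin, M.~Borokhovich, Y.~Haddad, E.~Kantor, Z.~Lotker, M.~Parter and D.~Peleg, Generalized Perron-Frobenius theorem for multiple choice matrices, and applications, \emph{Proc. 24th ACM-SIAM Symposium on Discrete Algorithms}, 2013.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{Col42} L.~Collatz, Einschlie\ss ungssatz f\"ur die charakteristischen Zahlen von Matrizen, \emph{Math. Z.} 48 (1942), 221--226.
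\bibitem{Com} C.~Comin, Explicit strongly polynomial bounds for mean-payoff and parity games, arXiv:2612.09645, 2026.
\bibitem{CFS} J.-P.~Crouzeix, J.~A.~Ferland and S.~Schaible, An algorithm for generalized fractional programs, \emph{J. Optim. Theory Appl.} 47 (1985), 35--49.
\bibitem{FT} A.~Frank and \'E.~Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, \emph{Combinatorica} 7 (1987), 49--65.
\bibitem{Fri} S.~Friedland, The Collatz-Wielandt quotient for pairs of nonnegative operators, arXiv:1710.07402.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{KMT} J.~G.~Kemeny, O.~Morgenstern and G.~L.~Thompson, A generalization of the von Neumann model of an expanding economy, \emph{Econometrica} 24 (1956), 115--135.
\bibitem{LLL} A.~K.~Lenstra, H.~W.~Lenstra and L.~Lov\'asz, Factoring polynomials with rational coefficients, \emph{Math. Ann.} 261 (1982), 515--534.
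\bibitem{LTF} Y.~Li, J.~Tang and C.~Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.
\bibitem{Meg} N.~Megiddo, Combinatorial optimization with rational objective functions, \emph{Math. Oper. Res.} 4 (1979), 414--424.
\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii, An interior-point method for generalized linear-fractional programming, \emph{Math. Program.} 69 (1995), 177--204.
\bibitem{vN} J.~von Neumann, A model of general economic equilibrium, \emph{Rev. Econom. Stud.} 13 (1945--46), 1--9.
\bibitem{OAI} OpenAI, preprint on a strongly polynomial algorithm for linear programming, 2026 (reference [12] of \cite{Com}).
\bibitem{Rad} T.~Radzik, Fractional combinatorial optimization, in \emph{Handbook of Combinatorial Optimization}, Vol.~1, Kluwer, 1998, 429--478.
\bibitem{Sma} S.~Smale, Mathematical problems for the next century, \emph{Math. Intelligencer} 20 (1998), no.~2, 7--15.
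\bibitem{Wie50} H.~Wielandt, Unzerlegbare, nicht negative Matrizen, \emph{Math. Z.} 52 (1950), 642--648.
\end{thebibliography}
\end{document}
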